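# When Is Disagreement-Based Active Learning Optimal for Linear Separators?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The version space compression set size and the disagreement coefficient govern the number of labels requested by CAL. We ask whether they also bound from below the number of labels needed by *every* noise-tolerant active learner, for the same distribution and target. For linear separators in $\mathbb R^k$ they do. Suppose a learner guarantees error $O(\nu)+\epsilon$ at every noise rate $\nu$, and makes $q\ge1$ requests on a given noiseless problem. Then CAL, run on $1/\epsilon$ points, makes $O(q^{\lfloor k/2\rfloor})$ requests if the marginal has a density, and $O(q^{\lceil k/2\rceil})$ in general. There are no logarithmic factors, and both exponents are optimal. Thus a noise-tolerant version of CAL is optimal up to a constant on every noiseless problem in the plane, and on every one with a density in $\mathbb R^3$, but not in $\mathbb R^4$. We extend the lower bound to agnostic problems and determine the exact worst-case rates under mixtures of Gaussians.

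## 1. Introduction

The CAL algorithm of Cohn, Atlas, and Ladner (1994) reads a stream of unlabeled points and requests each label that it cannot deduce. Its cost is well understood. Wiener, Hanneke, and El-Yaniv (2015) showed that the version space compression set size determines it up to logarithmic factors, and Hanneke (2016) sharpened those factors. Wiener et al. also proved that CAL makes polylogarithmically many requests exactly when the compression set size is polylogarithmic, and exactly when the disagreement coefficient of Hanneke (2007) is.

These results describe one algorithm. When the compression set size is large for a given distribution and target, is the problem hard, or is CAL just a poor way to solve it?

Without further conditions, CAL can be arbitrarily poor. For singletons under the uniform distribution on $[0,1]$, it requests every label although none is needed. For linear separators with noiseless labels, a learner can exploit very informative points of negligible probability (Dasgupta, 2005). With an unlimited pool, logarithmically many labels then suffice under every density of full support (Sharma, 2026).

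However, a negligible amount of noise can corrupt points of negligible probability. We therefore compare CAL with learners that tolerate noise, in the weak sense that their error is at most a constant times the noise rate, plus $\epsilon$. Fix a distribution on $\mathbb R^k$ and a target linear separator. Let $\Lambda^*$ be the least expected number of requests that such a learner can make on this noiseless problem, and let $\bar N$ be the expected number that CAL makes on $1/\epsilon$ points. For every distribution with a density, we prove
$$c\,\bar N^{1/\lfloor k/2\rfloor}\ \le\ 1+\Lambda^*\ \le\ C\,\bar N .$$
The constants do not depend on the distribution, the target, or $\epsilon$. For arbitrary distributions the same holds with $\lceil k/2\rceil$, and neither exponent can be improved. The lower bound allows the learner to know the distribution and to synthesize queries. The upper bound is attained by a single stream-based algorithm. In particular, in every fixed dimension, the conditions of Wiener et al. are necessary for *any* noise-tolerant learner to achieve an exponential speedup.

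To our knowledge, no such converse was known. Earlier lower bounds involving the disagreement coefficient concern particular algorithms (Hanneke, 2007, 2014) or distributions chosen to be hard (Raginsky and Rakhlin, 2011; Hanneke and Yang, 2015). Lower bounds for linear separators concern particular families of distributions (e.g., Dasgupta, 2005; Diakonikolas, Kane, and Ma, 2024; Sharma, 2026). Zhang and Chaudhuri (2014) improve on disagreement-based learning, and Price and Zhou (2023) give an algorithm competitive with the best one for each marginal. Our results limit how much such methods can gain over CAL in fixed dimension. Gonen, Sabato, and Shalev-Shwartz (2013) give noiseless examples in which CAL is much worse than an aggressive learner, and our separations build on one of them.

The proof turns a learner into a covering. A noise-tolerant learner must spread its requests over every region on which a competitor differs from the target. A random sample drawn in proportion to those requests defines a polytope of consistent separators. A compression argument shows that the vertices of this polytope cover, with small sets, much of the region in which CAL makes its requests. The Upper Bound Theorem then counts the vertices. This plays the role that the economic cap covering of Bárány and Larman (1988) plays for uniform distributions on convex bodies.

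We apply the technique to mixtures of Gaussians in Section 5, closing the gap between the upper and lower bounds recorded by Wiener et al. Section 6 treats agnostic problems, and Appendix A contains the separations.

## 2. Preliminary Definitions

Fix $k\ge2$ and put $p=\lfloor k/2\rfloor$. For $x\in\mathbb R^k$ let $\tilde x=(x,1)$. The class $\mathcal F$ consists of the classifiers $h_w(x)=\operatorname{sign}\langle w,\tilde x\rangle$, $w\in\mathbb R^{k+1}$, where $\operatorname{sign}(0)=+1$. It contains both constants and has VC dimension $k+1$.

Fix a Borel probability measure $Q$ on $\mathbb R^k$ and a classifier $f=h_{w^*}$ with $w^*\neq0$. We call $Q$ *diffuse* if every affine hyperplane has measure zero, as is the case when $Q$ has a density.

A *problem* $P$ with marginal $Q$ specifies, measurably, a label distribution at every $x\in\mathbb R^k$. Write $\mathrm{er}(h)=P(h(x)\ne y)$ and $\nu(P)=\inf_{h\in\mathcal F}\mathrm{er}(h)$. The noiseless problem $P_f$ has $y=f(x)$ everywhere.

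A *learner* adaptively requests labels, stops, and returns a classifier, which need not be in $\mathcal F$. It may be randomized, may know $Q$, and may make a request at any point of $\mathbb R^k$. Each answer is drawn independently from the label distribution at that point.

**Definition 1 (Robust Label Complexity).** Let $\alpha\ge1$ and $\epsilon\in(0,1/2)$. A learner is *$(\alpha,\epsilon)$-robust* for $Q$ if, on every problem $P$ with marginal $Q$, its output satisfies $\mathrm{er}(\hat h)\le\alpha\nu(P)+\epsilon$ with probability at least $4/5$. Let $\Lambda^*_\alpha(\epsilon)$ be the infimum, over such learners, of the expected number of requests on $P_f$.

The infimum allows a learner designed specifically for $Q$ and $f$. Throughout, $c$ and $C$ denote positive constants that depend only on $k$ and $\alpha$ and may change between occurrences.

For a finite sequence $U$ of points, let $\mathrm{VS}_U=\{h\in\mathcal F:h=f\text{ on }U\}$. For $\mathcal H\subseteq\mathcal F$, let $\mathrm{DIS}(\mathcal H)$ be the set of points on which two members of $\mathcal H$ differ. Let $S_m$ consist of $m$ independent points from $Q$. The *version space compression set size* $\hat n(S_m)$ is the least size of a subset $U\subseteq S_m$ with $\mathrm{VS}_U=\mathrm{VS}_{S_m}$.

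CAL keeps the set $V$ of classifiers consistent with the answers so far. It requests the label of the next point if that point lies in $\mathrm{DIS}(V)$, and otherwise infers the label on which $V$ agrees. Its expected number of requests on $m$ points from $P_f$ is
$$\bar N(m)=\sum_{t=0}^{m-1}\mathbb E\,Q(\mathrm{DIS}(\mathrm{VS}_{S_t})).$$
The summands are nonincreasing, so $\bar N$ is subadditive.

With $\mathrm B(f,r)=\{h\in\mathcal F:Q(h\ne f)\le r\}$, the *disagreement coefficient* is
$$\theta(\eta)=1\vee\sup_{r>\eta}\frac{Q(\mathrm{DIS}(\mathrm B(f,r)))}{r}.$$

**Definition 2 (Depth).** For $x\in\mathbb R^k$ and $\eta\in(0,1]$, let
$$\rho(x)=\inf\{Q(h\ne f):h\in\mathcal F,\ h(x)\ne f(x)\},\qquad \rho_\eta=\rho\vee\eta,\qquad I(\eta)=\int\frac{dQ}{\rho_\eta}.$$

For constant $f$, $\rho$ is the Tukey depth. Since $\{\rho<r\}\subseteq\mathrm{DIS}(\mathrm B(f,r))\subseteq\{\rho\le r\}$, we have $\theta(\eta)=\sup_{r\ge\eta}Q(\rho\le r)/r$. Also $I(\eta)=1+\int_\eta^1Q(\rho\le r)\,r^{-2}dr$. Hence
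$$\theta(\eta)\le I(\eta)\le\theta(\eta)\ln(e/\eta).\tag{1}$$

## 3. Relating $\bar N$, $\hat n$, and Depth

We first determine $\bar N$ up to a constant factor.

**Theorem 3.** For every $m\ge1$,
$$\tfrac12 I(1/m)\le\bar N(m)\le(4k+6)\,I(1/m).$$
If $Q$ is diffuse, then also $\mathbb E\,\hat n(S_m)\le C\,\theta(1/m)$.

For constant $f$, the pointwise estimates behind this theorem are known. The lower one goes back to Bárány and Larman (1988) (see also Bárány et al., 2020), and the upper one is due to Hayakawa, Lyons, and Oberhauser (2023). We prove it using two lemmas that Section 4 also needs.

Put $z(x)=f(x)\tilde x$, and note that $\langle w^*,z(x)\rangle\ge0$ for all $x$. A *cap* is a set
$$A_w=\{x:\langle w,z(x)\rangle<0\}.$$

**Lemma 4.** Every cap is a pointwise limit of sets $\{h\ne f\}$ with $h\in\mathcal F$, and conversely. Consequently $\rho(x)$ is the infimum of $Q(A)$ over caps $A\ni x$. For finite $U$, we have $x\in\mathrm{DIS}(\mathrm{VS}_U)$ if and only if some cap contains $x$ and misses $U$.

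**Proof.** As $t\downarrow0$, the sets $\{h_{w+tw^*}\ne f\}$ converge pointwise to $A_w$, and the caps $A_{w+t(0,\dots,0,1)}$ converge pointwise to $\{h_w\ne f\}$. The consequences follow by dominated convergence and the finiteness of $U$. ∎

For finite $U$, define the polytope
$$W(U)=\{w\in[-1,1]^{k+1}:\langle w,z(u)\rangle\ge0\text{ for all }u\in U\}.$$
Let $w_x(U)$ minimize $(\langle w,z(x)\rangle,w_1,\dots,w_{k+1})$ lexicographically over $W(U)$. It is a vertex of $W(U)$. Write $A(x,U)$ for its cap.

Part (b) of the next lemma is the sampling lemma for linear programs (Clarkson, 1995; Gärtner and Welzl, 2001). Part (c) uses the Upper Bound Theorem (McMullen, 1970), by which a polytope of dimension at most $j$ with at most $n$ facets has $O_j(n^{\lfloor j/2\rfloor})$ vertices.

**Lemma 5.**

(a) $x\in A(x,U)$ if and only if $x\in\mathrm{DIS}(\mathrm{VS}_U)$.

(b) If $U$ consists of $t$ independent points from a probability measure $\mu$, then $\mathbb E\,\mu(A(x,U))\le(k+1)/(t+1)$. If $U$ is a Poisson process with finite intensity measure $\lambda$, then $\mathbb E\,\lambda(A(x,U))\le k+1$.

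(c) $W(U)$ has at most $C(1+|U|)^p$ vertices. If $U_0\supseteq U_1\supseteq\cdots$, the polytopes $W(U_j)$ have at most $C(1+|U_0|)^{\lceil k/2\rceil}$ distinct vertices in all.

**Proof.** Part (a) follows from Lemma 4 by scaling $w$ into the cube.

For (b), take $U=(u_1,\dots,u_{t+1})$. The points of the cube that strictly precede $w_x(U)$ form a convex set. This set and the $t+1$ constraint halfspaces have empty intersection. By Helly's theorem, so do at most $k+2$ of these sets. The convex set must be among them, because all the halfspaces contain $0$. Hence, for all but at most $k+1$ indices $i$, deleting $u_i$ leaves $w_x$ unchanged, and so $u_i\notin A(x,U\setminus u_i)$. Exchangeability gives the first claim. For the second, condition on $T=|U|$ and use $\mathbb E[T]\,\mathbb E[1/(T+1)]\le1$, which holds for Poisson $T$.

For (c), the constraints from $U$ are homogeneous, so every nonzero vertex lies on a facet of the cube. The intersection of $W(U)$ with such a facet has dimension at most $k$ and at most $|U|+2k$ facets. This gives the first claim.

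For the second, insert the points of $U_0$ one at a time, in an order that passes through every $U_j$. A vertex created by inserting $u$ lies on the hyperplane $\langle w,z(u)\rangle=0$. This hyperplane contains the origin, so it meets each facet of the cube in dimension at most $k-1$. Each insertion therefore creates at most $C(1+|U_0|)^{\lfloor(k-1)/2\rfloor}$ vertices, and $1+\lfloor(k-1)/2\rfloor=\lceil k/2\rceil$. ∎

**Proof of Theorem 3.** Let $\pi_t(x)=\mathbb P(x\in\mathrm{DIS}(\mathrm{VS}_{S_t}))$, so that $\bar N(m)=\int\sum_{t<m}\pi_t\,dQ$. Lemma 4 gives $\pi_t\ge(1-\rho)^t$. Thus $\sum_{t<m}\pi_t\ge(1-1/e)/\rho_{1/m}$, which proves the lower bound.

If $\rho(x)>0$, let $\tau=\lceil2(k+1)/\rho(x)\rceil\le(2k+3)/\rho(x)$. When $x\in\mathrm{DIS}(\mathrm{VS}_{S_\tau})$, the cap $A(x,S_\tau)$ contains $x$, so its measure is at least $\rho(x)$. Lemma 5(b) and Markov's inequality give $\pi_\tau(x)\le1/2$. Splitting the sample into independent blocks gives
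$$\pi_t(x)\le2^{-\lfloor t/\tau\rfloor}.\tag{2}$$
So $\sum_{t<m}\pi_t(x)\le\min(m,2\tau)\le(4k+6)/\rho_{1/m}(x)$. The final bound is trivial when $\rho(x)=0$.

Now let $Q$ be diffuse. Almost surely, any $k+1$ or fewer of the vectors $z(x_i)$ are linearly independent, and $\langle w^*,z(x_i)\rangle>0$ for all $i$. These vectors then generate a pointed cone. By Carathéodory's theorem, each non-extreme generator is a positive combination of exactly $k+1$ extreme ones.

If $h_w$, with $w\ne0$, agrees with $f$ at the extreme points, it follows that $\langle w,z(x_i)\rangle>0$ at all the others. So the extreme points induce the same version space as $S_m$. By Farkas' lemma, each extreme point lies in a cap that misses the rest of the sample. As in Efron (1965), this gives $\mathbb E\,\hat n(S_m)\le m\int\pi_{m-1}\,dQ$. By (2), $\pi_{m-1}\le2\cdot2^{-m\rho/(2k+3)}$. Therefore
$$\mathbb E\,\hat n(S_m)\le2m\sum_{j\ge0}2^{-j/(2k+3)}\,Q\Big(\rho\le\frac{j+1}m\Big)\le C\,\theta(1/m).\qquad∎$$

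## 4. Tight Comparison of CAL with Robust Learners

CAL is not itself robust, but it can be made so by using further runs of CAL as an audit. We use the one-inclusion predictor of Haussler, Littlestone, and Warmuth (1994), whose expected error after $m$ noiseless examples is at most $(k+1)/(m+1)$. Let $M$ be a sample size at which empirical risk minimization over $\mathcal F$ has excess error at most $\epsilon$ with probability at least $9/10$ on every problem.

> **Algorithm: AuditCAL($\epsilon$)**
>
> 0. $n\gets\lceil2/\epsilon\rceil$
> 1. For $i=1,\dots,\lceil\log_2M\rceil$, with $T_i=2i+6$, do Steps 2–4.
> 2. Run CAL on $2(k+1)T_in$ fresh points. Train the one-inclusion predictor $\hat h$ on their requested and inferred labels.
> 3. Run CAL from scratch $T_i$ times, each time on $n$ fresh points.
> 4. If $\hat h$ agrees with every label requested or inferred in Step 3, return $\hat h$.
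> 5. If no round returned, request $M$ fresh random labels and return an empirical risk minimizer.

**Theorem 6.** AuditCAL($\epsilon$) is $(1,\epsilon)$-robust for every $Q$. On $P_f$ it makes at most $C\bar N(\lceil1/\epsilon\rceil)$ requests in expectation.

**Proof.** Suppose $\mathrm{er}(\hat h)>\nu(P)+\epsilon$, and choose $h\in\mathcal F$ with $\mathrm{er}(\hat h)>\mathrm{er}(h)+\epsilon$. The set $D=\{h\ne\hat h\}$ has measure greater than $\epsilon$, and $P(y=h(x)\mid x\in D)>1/2$. So, with probability at least $(1-e^{-2})/2>1/3$, a run in Step 3 contains a point of $D$ and the first such point $x$ has label $h(x)$.

If that run has not already contradicted $\hat h$, then $h$ is still in its version space. The label assigned to $x$, whether requested or inferred, is then $h(x)\ne\hat h(x)$. Thus Step 4 returns a bad classifier with probability at most $\sum_i(2/3)^{T_i}<1/10$. Step 5 fails with probability at most $1/10$.

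On $P_f$, all assigned labels are correct and $\mathbb E\,\mathrm{er}(\hat h)\le1/(2T_in)$. Each round therefore returns with probability at least $1/2$, independently of earlier rounds. By subadditivity, the expected number of requests is at most
$$1+\sum_i2^{1-i}(2k+3)\,T_i\,\bar N(n)\le C\bar N(\lceil1/\epsilon\rceil).\qquad∎$$

Our main result is the converse. We state it for arbitrary problems, for use in Section 6.

**Theorem 7.** Let $P$ be any problem with marginal $Q$, and suppose $\eta=\mathrm{er}(f)+\epsilon<1$. Suppose a learner that is $(\alpha,\epsilon)$-robust for $Q$ makes $q<\infty$ requests in expectation on $P$. Then:

(a) $\theta(\eta)\le C(1+q)^{\lfloor k/2\rfloor}$;

(b) $I(\eta)\le C(1+q)^{\lceil k/2\rceil}$;

(c) if $Q$ is diffuse, $I(\eta)\le C(1+q)^{\lfloor k/2\rfloor}$.

The proof uses two lemmas. The first says that a robust learner cannot confine its requests to a small part of any cap.

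**Lemma 8.** Under the hypotheses of Theorem 7, there is a function $g\ge0$ with $\int g\,dQ\le q$ such that every cap $A$ with $r=Q(A)\ge6\alpha\eta$ satisfies
$$Q\Big(A\cap\Big\{g>\frac1{2r}\Big\}\Big)\ge\frac r{4\alpha}.$$

**Proof.** Let $\mu(B)$ be the expected number of requests in $B$ when the learner runs on $P$. Let $g$ be the density of the absolutely continuous part of $\mu$ with respect to $Q$. Let $Z$ be a $Q$-null set carrying the singular part.

Suppose the claim fails for $A$, and put $B=(A\cap\{g\le1/(2r)\})\setminus Z$. Then
$$\mu(B)\le\tfrac12,\qquad Q(A\setminus B)<\frac r{4\alpha},\qquad Q(B)>\frac{3r}4.$$
Let $P'$ agree with $P$ off $B$ and have label $-f(x)$ on $B$. Denote its error by $\mathrm{er}'$. By Lemma 4, the classifier obtained by flipping $f$ on $A$ is a pointwise limit of members of $\mathcal F$. Hence $\nu(P')\le\mathrm{er}(f)+r/(4\alpha)$.

Couple the runs on $P$ and $P'$ so that they coincide until the first request in $B$. Such a request occurs with probability at most $1/2$. So, with probability at least $1/2-2/5>0$, both runs succeed and return the same $\hat h$.

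At each point of $B$, either $\hat h$ errs under $P'$ or $\hat h$ differs from $f$. Thus
$$Q(B)\le\mathrm{er}'(\hat h)+\mathrm{er}(\hat h)+\mathrm{er}(f)\le(2\alpha+1)\,\mathrm{er}(f)+2\epsilon+\frac r4\le3\alpha\eta+\frac r4\le\frac{3r}4,$$
a contradiction. ∎

Put $L=32\alpha(k+1)$. Call a measure $\lambda$ *admissible at scale $r$* if $\lambda\le(L/r)Q$ and every cap $A$ with $Q(A)\ge r$ has $\lambda(A)\ge4(k+1)$.

**Lemma 9.** Let $U$ be a Poisson process whose intensity $\lambda$ is admissible at scale $r$, and let $\rho(x)\le r/(4L)$. With probability at least $1/2$, some vertex $w$ of $W(U)$ satisfies $x\in A_w$ and $Q(A_w)<r$.

**Proof.** A cap $A\ni x$ meets $U$ with probability at most $LQ(A)/r$. Taking the infimum over such caps, Lemmas 4 and 5(a) give $\mathbb P(x\notin A(x,U))\le1/4$. By Lemma 5(b) and Markov's inequality, $\lambda(A(x,U))<4(k+1)$ with probability at least $3/4$. In that case admissibility gives $Q(A(x,U))<r$. Take $w=w_x(U)$. ∎

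**Proof of Theorem 7.** Take $g$ from Lemma 8. For $r\ge6\alpha\eta$, define
$$d\lambda_r=L\min(g,1/r)\,dQ.$$
Its total mass is at most $Lq$. If a cap $A$ has measure $s\ge r$, Lemma 8 gives
$$\lambda_r(A)\ge L\cdot\frac1{2s}\cdot\frac s{4\alpha}=4(k+1).$$
So $\lambda_r$ is admissible at scale $r$. Below we use that a Poisson variable $T$ satisfies $\mathbb E(1+T)^j\le C(1+\mathbb ET)^j$ for $j\le k$.

*Part (a).* Let $s\ge\eta$ and $r=4Ls$, and let $U$ have intensity $\lambda_r$. Integrating Lemma 9 over $x$ and applying Lemma 5(c),
$$\tfrac12\,Q(\rho\le s)\le r\,\mathbb E[\text{number of vertices of }W(U)]\le Cs(1+q)^p.$$

*Combining scales.* Let $r_j=4L\,2^j\eta$ for $0\le j\le J=\lceil\log_2(1/\eta)\rceil$. Let $U_0,\dots,U_J$ be Poisson processes, coupled in any way, such that the intensity of $U_j$ is admissible at scale $r_j$. Let $\mathcal W$ be the set of all vertices of the polytopes $W(U_j)$.

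Given $x$, take the least $j$ with $\rho(x)\le2^j\eta$. Then $r_j\le8L\rho_\eta(x)$. By Lemma 9, with probability at least $1/2$, some $w\in\mathcal W$ has $x\in A_w$ and $Q(A_w)<8L\rho_\eta(x)$. Therefore
$$\tfrac12\,I(\eta)\le\mathbb E\sum_{w\in\mathcal W}\int_{A_w}\frac{\mathbf 1[Q(A_w)<8L\rho_\eta]}{\rho_\eta}\,dQ\le8L\,\mathbb E|\mathcal W|.\tag{3}$$
Thus a vertex is charged only once, however many scales it serves.

*Part (b).* Use the intensities $\lambda_{r_j}$. They decrease with $j$, so we can couple the processes to have $U_0\supseteq\dots\supseteq U_J$. Lemma 5(c) gives $\mathbb E|\mathcal W|\le C(1+q)^{\lceil k/2\rceil}$. Now apply (3).

*Part (c).* We first show that a cap $A_w$ of measure at least $r$ contains, up to a null set, a cap of measure exactly $r$. Since $Q$ is diffuse, $w\mapsto Q(A_w)$ is continuous on $\mathbb R^{k+1}\setminus\{0\}$. It equals $0$ at $w^*$ and $1$ at $-w^*$. If $w$ is not a multiple of $w^*$, the caps $A_{w+tw^*}\subseteq A_w$, $t\ge0$, have measures decreasing continuously to $0$. If $w$ is a negative multiple of $w^*$, then $Q(A_w)=1$ and any cap of measure $r$ will do. One exists by continuity.

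By Lemma 8, the measure
$$d\lambda'_j=\frac L{r_j}\,\mathbf 1\Big[g>\frac1{2r_j}\Big]\,dQ$$
is therefore admissible at scale $r_j$. Let $a_j$ be its total mass. Summing a geometric series at each point gives $\sum_ja_j\le4Lq$.

If $r_j\le1$, admissibility applied to $A_{-w^*}$ gives $a_j\ge1$. Since $r_J\le8L$, at most $C$ indices have $r_j>1$. Hence $\sum_j(1+a_j)\le C(1+q)$. Lemma 5(c) gives
$$\mathbb E|\mathcal W|\le C\sum_j(1+a_j)^p\le C(1+q)^p,$$
and (3) completes the proof. ∎

**Corollary 10 (Optimality of CAL).** Write $\bar N=\bar N(\lceil1/\epsilon\rceil)$. For every $Q$ and $f$,
$$c\,\bar N^{1/\lceil k/2\rceil}\le1+\Lambda_\alpha^*(\epsilon)\le C\bar N.$$
For diffuse $Q$, the same holds with $\lfloor k/2\rfloor$. In particular, $1+\Lambda^*_\alpha(\epsilon)$ and $\bar N$ are within a constant factor when $k=2$, and when $k=3$ and $Q$ is diffuse. For $k=3$ and arbitrary $Q$, they are within a factor $C\log(1/\epsilon)$.

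**Proof.** Combine Theorems 3 and 6 with Theorem 7 for $P=P_f$, noting that $I(\epsilon/2)\le2I(\epsilon)$. The last claim uses Theorem 7(a) and (1). ∎

The next theorem, proved in Appendix A, shows that all three exponents in Theorem 7 are optimal.

**Theorem 11.** Let $f\equiv-1$, and let $n$ be sufficiently large in terms of $k$.

(a) There is a $Q$ such that, for all $\epsilon\le n^{-C}$,
$$I(\epsilon)\ge\theta(\epsilon)\ge cn^{\lfloor k/2\rfloor}\qquad\text{and}\qquad\Lambda_1^*(\epsilon)\le Cn.$$
Moreover, some $(2,\epsilon)$-robust learner makes at most $Cn\log^2(1/\epsilon)$ requests on *every* problem with marginal $Q$.

(b) There is a $Q$ with a density such that, for all $\epsilon\le n^{-C}$, we have $I(\epsilon)\ge cn^{\lfloor k/2\rfloor}$ and $\Lambda_1^*(\epsilon)\le Cn\log^k(1/\epsilon)$.

(c) If $k$ is odd, there is a $Q$ such that, for all sufficiently small $\epsilon$, we have $I(\epsilon)\ge cn^{\lceil k/2\rceil}$ and $\Lambda_1^*(\epsilon)\le Cn$.

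At $\epsilon=n^{-C}$, the logarithms in (a) and (b) are $O(\log n)$. So CAL can be polynomially suboptimal in every dimension $k\ge4$, even under a density. By (a), the gap also occurs against a learner that is efficient for all targets and all noise. By (c), diffuseness is needed in dimension three.

We can now add an algorithm-independent condition to the characterization of Wiener et al. (2015).

**Corollary 12 (Characterization of Exponential Speedup).** Fix $k$, $Q$, $f$, and $\alpha$. The following are equivalent:

1. $\Lambda_\alpha^*(\epsilon)=O(\mathrm{polylog}(1/\epsilon))$;
2. $\bar N(m)=O(\mathrm{polylog}(m))$;
3. $\mathbb E\,\hat n(S_m)=O(\mathrm{polylog}(m))$;
4. $\theta(\epsilon)=O(\mathrm{polylog}(1/\epsilon))$.

**Proof.** Corollary 10 gives $1\Leftrightarrow2$. The points requested by CAL induce the version space, which gives $2\Rightarrow3$. Wiener et al. (2015, Section 3) prove that $\theta(\epsilon)\le512\vee16\max_{m\le\lceil1/\epsilon\rceil}b_m$, where $b_m$ is the $19/20$ quantile of $\hat n(S_m)$. With Markov's inequality this gives $3\Rightarrow4$. Finally, (1) and Theorem 3 give $4\Rightarrow2$. ∎

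## 5. Application: Linear Separators under Mixtures of Gaussians

For mixtures of Gaussians with diagonal covariances, El-Yaniv and Wiener (2010) bound the compression set size by $O((\log m)^{k-1})$, uniformly over targets. Wiener et al. (2015) deduce a label complexity bound for CAL with leading factor $(\log(1/\epsilon))^k$. They compare it with the lower bound $\Omega((\log m)^{(k-1)/2})$ of El-Yaniv and Wiener (2012) on the requests of CAL. That order is the classical number of vertices of a Gaussian polytope (Raynaud, 1970).

We obtain the exact exponents, allow arbitrary covariances, and extend the lower bound to all robust learners.

**Theorem 13.** Let $Q$ be a mixture of $t$ nondegenerate Gaussians. For every $f\in\mathcal F$ and $m\ge2$,
$$\theta(1/m)+\mathbb E\,\hat n(S_m)\le Ct(\log m)^{(k-1)/2},\qquad\bar N(m)\le Ct(\log m)^{(k+1)/2}.$$
If $Q$ is the standard Gaussian and $f\equiv-1$, then $\Lambda^*_\alpha(\epsilon)\ge c(\log(1/\epsilon))^{(k+1)/2}$ for all $\epsilon\le c$. None of the three upper exponents can be reduced.

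**Proof.** By (1) and Theorem 3, it suffices for the upper bounds to treat $\theta$. If $Q=\sum_i\beta_iQ_i$, the depth $\rho_i$ under $Q_i$ satisfies $\rho\ge\beta_i\rho_i$. Hence $Q(\rho\le r)\le\sum_i\beta_iQ_i(\rho_i\le r/\beta_i)$, and $\theta$ is at most the sum of the coefficients of the components (cf. Hanneke, 2014).

By affine invariance, assume $Q$ is standard. After a rotation and possibly a change of sign, neither of which changes the distribution of $\rho$, we may take $\{f=+1\}=\{x_1\ge s\}$ with $s\in[0,\infty]$. Let $\varphi$ be the standard normal density and $\ell=1/(1+s)$. Then $Q(f=+1)\le C\ell\varphi(s)$. Fix $r\le1/2$ and a small constant $c_0$.

Suppose first that $r\ge c_0\ell\varphi(s)$. Every member of $\mathrm B(f,r)$ is then positive on a set of measure at most $r'=Cr$. If $r'\ge1/4$, trivially $Q(\mathrm{DIS}(\mathrm B(f,r)))\le Cr$. Otherwise define $b$ by $Q(x_1\ge b)=r'$. All these positive sets lie in $\{|x|\ge b\}$, and standard tail estimates give
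$$Q(|x|\ge b)\le Cb^{k-1}r'\le Cr(\log(1/r))^{(k-1)/2}.$$

Suppose next that $\sigma=r/(\ell\varphi(s))<c_0$. Write $x=(s+\ell\xi,x')$. On the cylinder $|\xi|\le1$, $|x'|\le1$, the density of $(\xi,x')$ is at least $c\ell\varphi(s)$. So each $h\in\mathrm B(f,r)$ differs from $\operatorname{sign}\xi$ on a part of the cylinder of volume at most $C\sigma$.

For small $c_0$, compactness of the sphere of coefficient vectors gives $h=\operatorname{sign}(\xi-b-\langle a,x'\rangle)$ with $|a|+|b|\le1$. The volume in question then equals
$$\int_{|x'|\le1}|b+\langle a,x'\rangle|\,dx'\ge c(|a|+|b|).$$
Thus $\mathrm{DIS}(\mathrm B(f,r))\subseteq\{|\xi|\le C\sigma(1+|x'|)\}$, and we may assume $C\sigma\le1$. On this set the density of $\xi$ is at most $\ell\varphi(s)e^{1+|x'|}$. Integrating over $\xi$ and then over the Gaussian $x'$ bounds its measure by $C\sigma\ell\varphi(s)=Cr$. This proves the upper bounds.

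For the lower bound, take any robust learner, with $q$ and $g$ as in Lemma 8 for $P=P_f$. Let $6\alpha\epsilon\le r\le1/4$, and define $s$ by $Q(x_1>s)=r$. For each unit vector $u$, the set $H_u=\{\langle u,x\rangle>s\}$ is a cap of measure $r$, and
$$\mathbb E[\,|x|^2-s^2\mid x\in H_u]=k+s\varphi(s)/r-s^2\le k+1.$$
Put $D=8\alpha(k+1)$. Markov's inequality and Lemma 8 give
$$Q\big(H_u\cap\{g>1/(2r)\}\cap\{|x|^2\le s^2+D\}\big)\ge\frac r{8\alpha}.$$
A point with $|x|^2\le s^2+D$ lies in $H_u$ only if its angle with $u$ is at most $\sqrt D/s$. For uniformly random $u$, this has probability at most $Cs^{1-k}$. Averaging over $u$ yields
$$Q(g>1/(2r))\ge crs^{k-1}\ge cr(\log(1/r))^{(k-1)/2}.$$
Consequently, for $\epsilon\le c$,
$$q\ge\int_2^{1/(12\alpha\epsilon)}Q(g>y)\,dy\ge c(\log(1/\epsilon))^{(k+1)/2}.$$
Optimality of the exponent for $\bar N$ follows from Theorem 6. Optimality for $\theta$ then follows from (1) and Theorem 3, and for $\hat n$ from the inequality quoted in the proof of Corollary 12. ∎

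## 6. Label Complexity Bounds for Agnostic Active Learning

Theorem 7 also compares an existing disagreement-based algorithm with all robust learners on noisy problems. We use the following guarantee for the budgeted form of that algorithm, as stated by Wiener et al. (2015, Section 6).

**Theorem 14 (Dasgupta, Hsu, and Monteleoni, 2007).** Let $\gamma\in(0,1/2)$ and $\nu=\nu(P)$. Let $\theta$ be centered at a best classifier, taken in the closure of $\mathcal F$ if necessary. Given a budget $n$, the algorithm requests at most $n$ labels. If
$$n\ge C\,\theta(\nu+\gamma)\,(1+\nu^2/\gamma^2)\log^2(1/\gamma),$$
then with probability at least $9/10$ it returns $\hat h\in\mathcal F$ with $\mathrm{er}(\hat h)\le\nu+\gamma$.

**Theorem 15.** Let $\alpha>1$. Let $P$ be a problem with $\mathrm{er}(f)=\nu(P)$ and $\eta=\nu(P)+\epsilon<1/2$. Suppose some $(\alpha,\epsilon)$-robust learner makes $q$ requests in expectation on $P$. Then, with any budget
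$$n\ge C(1+q)^{\lfloor k/2\rfloor}\log^2(1/\eta),$$
the algorithm of Theorem 14 achieves error at most $\alpha\nu(P)+\epsilon$ on $P$ with probability at least $9/10$.

**Proof.** Take $\gamma=\min(\alpha-1,1)\,\eta$. Then $\nu+\gamma\le\alpha\nu+\epsilon$ and $\nu/\gamma\le C$. Also $\theta(\nu+\gamma)\le\theta(\gamma)\le(\eta/\gamma)\,\theta(\eta)$. Apply Theorems 7(a) and 14. ∎

For $k\le3$, this algorithm is therefore within a squared logarithm of every robust learner on every such problem. The comparison concerns constant-factor approximation. It makes no claim for $\alpha=1$ and $\epsilon\ll\nu$, where other methods improve on disagreement-based learning (Hanneke, 2025).

## Appendix A. Separation of CAL from Robust Learners

This appendix proves Theorem 11. Throughout, $f\equiv-1$ and $n$ is large. Placing points at the facet centers of a polytope to mislead CAL is an idea of Gonen et al. (2013), who used the cross-polytope in growing dimension. Here the dimension is fixed, and the competing learner must tolerate noise.

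**Lemma 16.** Suppose $Q(D\cap R)\ge2Q(D\setminus R)$ for every set $D=\{h\ne f\}$ with $h\in\mathcal F$. Then $\Lambda_1^*(\epsilon)\le18\int_RdQ/\rho_\epsilon$.

**Proof.** Request the labels of a Poisson sample with intensity $18\,\mathbf 1_R\,dQ/\rho_\epsilon$. Return $f$ if they all agree with $f$. Otherwise run empirical risk minimization on $M$ fresh examples. The cost on $P_f$ is as claimed.

Suppose $\mathrm{er}(f)>\mathrm{er}(h)+\epsilon$ for some $h\in\mathcal F$. Put $D=\{h\neq f\}$ and $r=Q(D)>\epsilon$. The errors of $f$ in $D$ have mass greater than $r/2$, so those in $D\cap R$ have mass greater than $r/6$. Since $\rho_\epsilon\le r$ on $D$, the sample misses them with probability at most $e^{-3}<1/10$. ∎

An atom has depth at least its own mass, so it contributes at most $1$ to this integral.

### A.1 The construction for parts (a) and (b)

Assume $k=2p$ for now. Split $\mathbb R^k$ into $p$ orthogonal planes and inscribe a regular $n$-gon in the unit circle of each. Let $V$ be the set of all $pn$ vertices and $K=\operatorname{conv}V$. Then $K$ contains the ball of radius $1/k$ about $0$.

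The polytope $K$ has $n^p$ facets, each given by a choice of one edge from every polygon. Identify a facet with its set $G$ of $k$ vertices, and let $c_G$ be their centroid. Define $a_G$ by $\langle a_G,v\rangle=1$ for $v\in G$. Then $|a_G|\le C$, and
$$\langle a_G,v\rangle\le\frac{\cos(3\pi/n)}{\cos(\pi/n)}\le1-cn^{-2}\qquad(v\in V\setminus G).$$
The matrix whose rows are the members of $G$ has an inverse of norm at most $Cn$.

For each $v\in V$, place a *guard* at $(1+n^{-3})v$. For each $G$, place a *decoy* $y_G$ within distance $n^{-5}$ of $(1+n^{-4})c_G$. The *cell* of a vertex, guard, or decoy is the ball of radius $n^{-5}$ about it.

We choose the decoys in $\Gamma^{-1}\mathbb Z^k$, where $\Gamma=n^{pk+6}$, so that any $k+1$ of them are affinely independent. This can be done greedily. At each step at most $n^{pk}$ hyperplanes must be avoided, and the permitted ball contains a grid with more than $n^{pk}$ points per side.

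**Lemma 17.** Let $H$ be an open or closed halfspace that meets the cell of $y_G$ and omits a point of every vertex cell. Then $H$ contains the cells of the $k$ guards of $G$, and misses the cells of all other guards and decoys.

**Proof.** The origin is interior to the convex hull of the omitted points. So $H$ is $\{\langle a,x\rangle\ge1\}$ or $\{\langle a,x\rangle>1\}$ for some $a$. We have
$$|a|/k\le\max_{v\in V}\langle a,v\rangle\le1+|a|n^{-5}.$$
Thus $|a|\le2k$, and $\langle a,v\rangle\le1+Cn^{-5}$ on $V$.

Since $H$ meets the cell of $y_G$, we also have $\langle a,c_G\rangle\ge1-Cn^{-4}$. Hence $|\langle a,v\rangle-1|\le Cn^{-4}$ for $v\in G$, which puts the cells of the guards of $G$ inside $H$. It also gives $|a-a_G|\le Cn^{-3}$. So $\langle a,v\rangle\le1-cn^{-2}$ for $v\notin G$, and $\langle a,c_{G'}\rangle\le1-cn^{-2}$ for $G'\ne G$. This excludes the remaining cells. ∎

Fix a set $E$ of $3k+1$ points in the ball of radius $1/k$, independent of $n$, any $k+1$ of which are affinely independent. Let $Q_0$ spread half its mass equally over $V$. It spreads the other half equally over the segments $[v,e]$, for $v\in V$ and $e\in E$, uniformly on each. Put
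$$\zeta=n^{-14}\Gamma^{-k},\qquad r=\zeta n^{-p-1},\qquad\omega=r/(3k).$$

For part (a), $Q$ gives mass $r$ to each guard and $\omega$ to each decoy. Their total mass $\sigma$ is at most $\zeta/20$. The rest of $Q$ is $(1-\sigma)Q_0$.

For part (b), replace $Q_0$ by the uniform distribution on $V$. Then spread every atom uniformly over a small cube inside its cell.

Let $\epsilon<r$. The halfspace $\{\langle a_G,x\rangle\ge1+n^{-4}/2\}$ contains the cell of $y_G$ and misses $K$ and all vertex cells. By Lemma 17, its measure is at most $(k+1)r$. So in both cases
$$\theta(\epsilon)\ge\frac{n^p\omega}{(k+1)r}\ge cn^p.$$

Let $R$ be the complement of the decoy cells, and consider a halfspace that meets a decoy cell. If it contains a whole vertex cell, its mass in $R$ is at least $c/n\ge2\sigma$. Otherwise, by Lemma 17, it has mass at least $r$ in $R$ and at most $\omega$ outside $R$. So Lemma 16 applies.

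In case (a), a halfspace that meets $K$ contains a vertex, so $\rho\ge c/n$ on $K$. Adding the $pn$ guards gives $\Lambda_1^*(\epsilon)\le Cn$.

In case (b), identify a cube of mass $\kappa$ with $[0,1]^k$. A halfspace containing a point $t$ of the cube contains one of the $2^k$ boxes into which $t$ divides it. So $\rho(t)\ge\kappa\prod_i\min(t_i,1-t_i)$. Each of the $2pn$ cubes in $R$ therefore contributes at most
$$2^k\int_{[0,1]^k}\frac{dt}{\epsilon\vee\prod_it_i}\le C\log^k(1/\epsilon).$$

For odd $k$, embed the example for (a) in a hyperplane. For (b), take the product with the uniform distribution on $[0,1]$. The hypothesis of Lemma 16 holds slice by slice, and the depth estimates carry over.

### A.2 A learner for all problems in part (a)

**Lemma 18.** For each $h\in\mathcal F$ there is a set $Y_h$ of at most $k$ decoys with the following property. Every $h'\in\mathcal F$ with $Q_0(h\ne h')\le\zeta$ differs from $h$ on at most $k$ decoys. If $h'$ also agrees with $h$ on all guards, these decoys lie in $Y_h$.

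**Proof.** Write $h=\operatorname{sign}\phi$ and $h'=\operatorname{sign}\psi$, where $\phi,\psi$ are affine and $\phi$ has a unit coefficient vector. At most $k$ points of $E$ have $|\phi|<c$. So there are $e_0,\dots,e_k\in E$ at which $|\phi|\ge c$ and $\phi$ has a common sign. The two signs are symmetric, and we assume $\phi(e_j)\le-c$.

Suppose $\phi<n^{-6}$ on $V$. On each segment $[v,e_0]$, $\phi$ is negative outside an initial part of length $Cn^{-6}$. So $h$ is negative on a part of each vertex cell of $Q_0$-measure at least $cn^{-6}>\zeta$. Hence $h'$ is also negative somewhere in each vertex cell.

By Lemma 17, each of $h,h'$ is positive on at most one decoy. If one of them is positive on $y_G$, its positive guards are exactly those of $G$. Take $Y_h=\{y_G\}$ if the positive guards of $h$ are those of a facet $G$, and $Y_h=\emptyset$ otherwise.

Suppose instead that $\phi(v)\ge n^{-6}$ for some $v\in V$. Along $(1-t)v+te_j$, $\phi$ changes sign at some $t_j\in[cn^{-6},1-c]$. Then $\psi$ changes sign in the same direction at some $t_j'$ with $|t_j-t_j'|\le Cn\zeta$. Rescale so that $\psi(v)=\phi(v)$. Since
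$$\phi(e_j)=\phi(v)(1-1/t_j),\qquad\psi(e_j)=\phi(v)(1-1/t'_j),$$
we get $|\phi-\psi|\le Cn^{13}\zeta$ at $e_0,\dots,e_k$, and hence on the ball of radius $2$.

Let $Y_h$ be the set of decoys with $|\phi|\le Cn^{13}\zeta$. The classifiers agree on all other decoys. If $Y_h$ had $k+1$ members, the determinant of their vectors $\tilde y$ would have absolute value at most $Cn^{13}\zeta<\Gamma^{-k}$. But this determinant is a nonzero integer multiple of $\Gamma^{-k}$. ∎

To *vote* at an atom means to take the majority of $C\log n$ labels there. Let $\mathrm{er}_0$ and $\nu_0$ refer to the problem conditioned on $x\in K$, whose marginal is $Q_0$. The learner proceeds as follows.

1. Use Theorem 14 to find $h_0\in\mathcal F$ with $\mathrm{er}_0(h_0)\le\frac54\nu_0+\frac\epsilon4$.
2. Vote at every guard.
3. Choose $h_1\in\mathcal F$ that agrees with these votes and has $Q_0(h_1\ne h_0)\le\zeta/2$. If there is none, set $h_1=h_0$.
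4. Vote at every decoy in $Y_{h_1}$.
5. Predict with $h_0$ on $K$, with the votes where they were taken, and with $h_1$ elsewhere.

The measure $Q_0$ is supported on $Cn$ lines. On a line, a classifier is constant on each of at most two intervals, and another classifier differs from it on an initial or final part of each. So each line contributes at most $4s$ to $Q_0(\mathrm{DIS}(\mathrm B(h,s)))$, where the ball is taken under $Q_0$. All disagreement coefficients under $Q_0$ are therefore at most $Cn$. This includes centers in the closure of $\mathcal F$, by doubling the radius.

Taking $\gamma=(\nu_0+\epsilon)/4$ in Theorem 14 shows that a budget of $Cn\log^2(1/\epsilon)$ suffices for Step 1, whatever $\nu_0$ is. The votes cost $Cn\log n$.

With probability at least $4/5$, Step 1 succeeds and every vote selects the likelier label whenever that label has probability at least $5/9$. Each vote then has conditional error at most $5/9$, and at most $5/4$ times that of either label. On this event, every $h\in\mathcal F$ satisfies
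$$\mathrm{er}(\hat h)\le\tfrac54\,\mathrm{er}(h)+\tfrac\epsilon4+X,$$
where $X$ is the mass of the decoys outside $Y_{h_1}$ on which $h_1\ne h$. It remains to show $X\le\frac34\mathrm{er}(h)$.

If $\mathrm{er}(h)\ge\zeta/10$, this follows from $X\le\sigma\le\zeta/20$. Otherwise $\mathrm{er}_0(h)\le\zeta/9$, so
$$Q_0(h_0\ne h)\le\tfrac94\,\mathrm{er}_0(h)+\tfrac\epsilon4\le\zeta/2,$$
and hence $Q_0(h_1\ne h)\le\zeta$. If $h$ agrees with all guard votes, then so does $h_1$, and Lemma 18 gives $X=0$. If not, then $\mathrm{er}(h)\ge4r/9$, and Lemma 18 gives $X\le k\omega=r/3\le\frac34\mathrm{er}(h)$.

The learner is thus $(2,\epsilon)$-robust. This completes parts (a) and (b).

### A.3 The construction for part (c)

Let $k=2p+1$, and place $K\subseteq\mathbb R^{2p}$ at height zero. For $1\le j\le n+1$, let $b_j=(0,j)$ and $K_j=\operatorname{conv}(K\cup\{b_j\})$. Put $K_0=K$. The pyramid $K_j$ has $n^p$ facets through $b_j$.

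For $j\le n$, the centroid of each such facet is interior to $K_{j+1}$, and the midpoint of two such centroids is interior to $K_j$. Move each centroid slightly beyond its facet, and call the resulting points the *decoys of level $j$*. For small enough displacements:

- every decoy of level $j$ lies in $K_{j+1}$;
- every decoy of level $j$ violates only its own facet inequality of $K_j$;
- the midpoint of any two decoys of level $j$ lies in $K_j$.

Give $b_j$ mass $r_j=(16n^p)^{-j-1}$ and each decoy of level $j$ mass $r_{j+1}/4$. The decoys of level $j$ then have total mass $r_j/64$. Spread the remaining mass equally over $V$.

Each decoy of level $j$ lies in a halfspace that misses $K_j$ and the other decoys of its level. Its depth is therefore at most
$$\frac{r_{j+1}}4+\frac{65}{64}\sum_{i>j}r_i\le2r_{j+1}.$$
For $\epsilon\le r_{n+1}$, each of the $n^{p+1}$ decoys thus contributes at least $1/8$ to $I(\epsilon)$.

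Finally, let $R=V\cup\{b_1,\dots,b_{n+1}\}$, and consider a halfspace containing a decoy. If it contains a point of $V$, that point has more than twice the mass of all the decoys. Otherwise it contains some apex, and we let $b_j$ be the lowest.

The halfspace then misses $K_{j-1}$. So it contains no decoy of level below $j-1$, and at most one of level $j-1$. Its decoys have total mass at most
$$\frac{r_j}4+\sum_{i\ge j}\frac{r_i}{64}\le\frac{r_j}2.$$
Lemma 16 gives $\Lambda_1^*(\epsilon)\le18|R|\le Cn$, which completes the proof of Theorem 11. ∎
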